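\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\title{The Complexity of Policy Optimization for Infinite Ensembles:\\
A Dichotomy for Analytic Control-Affine Systems\\ under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for a continuum of agents that share one control can be reduced to finite-dimensional problems by truncating moments. We ask when this method, or any other, can find a globally $\eps$-optimal policy in time polynomial in $1/\eps$. The cost is the input and the ensemble is fixed. It has a finite horizon, bounded controls, efficiently computable dynamics, and Lipschitz dependence on a finite-dimensional parameter. For time-invariant analytic control-affine agents, we prove a dichotomy under the randomized Exponential Time Hypothesis (ETH): convex quadratic costs can be optimized in polynomial time if and only if the ensemble is linear or has finite Lie rank. The costs may depend on time and on the parameter, contain state--control cross terms, and have arbitrarily small control weights. The proof bounds the running time above and below by packing numbers of the reachable moment sequences. Similar bounds hold, without ETH, for the number of linear features needed to represent the value functions. For the Bloch ensemble with convex quadratic costs, the optimal running time under ETH is $\exp(\Theta(\log^2(1/\eps)/\log\log(1/\eps)))$. A fixed positive lower bound on the control weight restores polynomial time for every ensemble in the analytic class.
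\end{abstract}

\section{Introduction}

Spin samples, neuronal populations and robot swarms consist of many different agents that all receive the same input. Such a population is modeled as an \emph{ensemble}, a family of control systems indexed by a continuous parameter. Its state is a function of the parameter, so a policy must be optimized over an infinite-dimensional state space.

\citet{ZL} developed a reinforcement learning (RL) architecture for this setting. They represent the state by its moments and solve a hierarchy of truncated problems, with the aim of overcoming the curse of dimensionality. Their convergence analysis presumes that policy search finds the optimum at each level. Since the dimension of the last level grows with the required accuracy, the basic question remains open: \emph{for which ensembles can a near-optimal policy be found efficiently?}

Two classical methods give partial answers. Convex programming works if the ensemble is linear and the cost is convex. Dynamic programming works if the ensemble moves on a finite-dimensional manifold. We show that, among analytic control-affine ensembles, no other ensemble is tractable for all convex quadratic costs.

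\paragraph{Our contributions.}
We fix one ensemble and take the cost as the input. Throughout, the horizon is finite, the controls are bounded, and the dynamics are locally Lipschitz and efficiently computable. Every lower bound on running time assumes the randomized Exponential Time Hypothesis (ETH) and holds along a sequence of accuracies tending to zero.
\begin{itemize}
\item \emph{A dichotomy.} A time-invariant analytic control-affine ensemble admits a polynomial-time algorithm for all convex quadratic costs if and only if it is linear or has finite Lie rank. For indefinite quadratic costs the criterion is finite Lie rank alone (Theorem~\ref{thm:dichotomy}).
\item \emph{A complexity law for each ensemble.} For quadratic costs, possibly indefinite, the running time is bounded above and below by powers of the packing number of the reachable set, up to polynomial factors and a polynomial change of accuracy. Analyticity is not needed. The same law holds unconditionally for the size of linear value function architectures (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
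\item \emph{Sharp rates for the two ensembles studied by Zhang and Li.} The optimal time is $\exp(\Theta(\log^2(1/\eps)/\log\log(1/\eps)))$ for the Bloch ensemble with convex quadratic costs, and for $\dot x=\beta x+u$ with indefinite quadratic costs (Theorem~\ref{thm:examples}).
\end{itemize}
The lower bounds are worst-case over costs. The hard costs depend on time and on the agent, contain cross terms, and give the control a very small weight. The last feature is necessary: for analytic control-affine ensembles, a fixed positive control weight allows global optimization in polynomial time (Proposition~\ref{prop:energy}).

The main construction shows that the nonlinearity of a single analytic agent lets a convex cost force the control to choose between two opposite pulse patterns. A rapid sequence of such choices makes the value function imitate a prescribed trigonometric polynomial in the moments of the whole population. The reachable states then serve as truth assignments for a Boolean formula.

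\paragraph{Related works.}
Lie brackets are the standard tool for proving ensemble controllability \citep{LK,ABS}. Our results show that infinite Lie rank, which those proofs exploit, also makes optimization hard. Approximation by finite subpopulations was analyzed by \citet{Sca} and \citet{MM}, who bound or control the approximation error but not the work needed to solve the nonconvex finite problem. \citet{FL} establish convexity when the control penalty is large.

The complexity of dynamic programming in a fixed dimension was determined by \citet{CT}. Planning is NP-hard for unobserved and for multi-model Markov decision processes \citep{PT,SKD}. In those reductions the hard instance is written into the dynamics, so they say nothing about a prescribed system such as the Bloch equation. Closest to our work, \citet{HLR} proved that partially observed problems can be solved in time polynomial in a covering number of the reachable beliefs. Our upper bound adapts their idea. \citet{ZLC} gave empirical evidence that this number measures difficulty, and \citet{DH} bound the size of covering search trees from below by a packing number. Our lower bounds apply to every algorithm, and to each ensemble separately.

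The proofs also borrow random hashing \citep{VV}, random Fourier features \citep{RR}, the orthogonality argument of \citet{Bar}, second variations along short pulses \citep{AS}, and finite-dimensional reduction \citep{Ama}.

\section{Policy Optimization for Parameterized Ensembles}

This section formulates the computational problem and gives the algorithm against which the lower bounds will be measured.

\subsection{Systems, costs and algorithms}

Let $\Omega=[0,1]^d$ and $U=[-1,1]^p$. A \emph{policy} is a measurable map $u:[0,1]\to U$. It drives the ensemble
\begin{equation}\label{eq:system}
\frac{d}{dt}x(t,\beta)=F\big(t,\beta,x(t,\beta),u(t)\big),\qquad x(0,\beta)=x_0(\beta)\in\R^n,\qquad \beta\in\Omega .
\end{equation}
The first two assumptions below are always in force. The third is used only where stated.

\paragraph{Assumption S1.} (Regularity) The function $x_0$ is Lipschitz. The field $F$ is locally Lipschitz in all variables and grows at most linearly in the state.

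\paragraph{Assumption S2.} (Computability) On bounded sets, $F$ and $x_0$ can be evaluated to accuracy $\eta$ in time polynomial in $1/\eta$.

\paragraph{Assumption S3.} (Analytic control-affine agents) We have $F=f_0(\beta,x)+\sum_{i=1}^pu_if_i(\beta,x)$. Each $f_i$ is real analytic in $x\in\R^n$, and all its $x$-derivatives are continuous in $(\beta,x)$.

\medskip
Under S3, the \emph{Lie rank} is the dimension of the span of the functions $\beta\mapsto X(\beta,x_0(\beta))$, where $X$ ranges over $f_0,\dots,f_p$ and their iterated brackets in $x$. The ensemble is \emph{linear} if its trajectory is an affine function of $u$, and \emph{nonlinear} otherwise.

The letters $c,C$ and all implied constants may depend on the ensemble and may change from line to line. We call $x(t)=x(t,\cdot)$ a \emph{profile} and regard it as an element of $\mathcal H=L^2(\Omega,\R^n)$, with norm $\|\cdot\|$. By Gronwall's inequality, all trajectories are uniformly bounded and uniformly Lipschitz in $(t,\beta)$, and the flow of a given policy is bi-Lipschitz on the reachable profiles.

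Let $(\Phi_k)$ be the orthonormal cosine basis of $\mathcal H$, ordered by frequency. Following \citet{ZL}, the \emph{moments} of $x$ are $m_k=\langle\Phi_k,x\rangle$. Let $\cR_\tau$ be the set of profiles reachable at times $t\le\tau$. Let $\cN_\tau(\delta)$ be the largest size of a $\delta$-separated subset of $\cR_\tau$. The Lipschitz bound gives, for small $\delta$,
\begin{equation}\label{eq:tail}
\sup_{x\in\cR_1}\sum_{k>P}m_k^2\le CP^{-2/d},\qquad \log\cN_1(\delta)\le\delta^{-C}.
\end{equation}

The total cost of a policy is
\[
J(u)=\int_\Omega\Big[\int_0^1r\big(t,\beta,x(t,\beta),u(t)\big)\,dt+K\big(\beta,x(1,\beta)\big)\Big]d\beta .
\]
For a profile $x$ reachable at time $t$, the value $V^*(t,x)$ is the infimum of the remaining cost. We consider three classes of costs.
\begin{itemize}
\item A \emph{Lipschitz cost} has $r$ and $K$ bounded by $1$ and $1$-Lipschitz in all variables, on a fixed ball that contains all trajectories.
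\item A \emph{quadratic cost} has $r=\zeta'W(t,\beta)\zeta+w(t,\beta)'\zeta$ with $\zeta=(x,u)$, and $K$ of the same form in $x$. All coefficients are bounded by $1$ and $1$-Lipschitz. Up to a constant factor, it is a Lipschitz cost.
\item A \emph{convex quadratic cost} is a quadratic cost whose weight matrices are positive semidefinite everywhere.
\end{itemize}

An \emph{algorithm} for a class receives a small $\eps>0$ and a table of the cost, or of its coefficients, with mesh and accuracy $\eps^2$. With probability at least $2/3$ it must return a step function $u$ with $J(u)\le\inf J+\eps$. We write $T(\eps)$ for its worst-case running time over accuracies at least $\eps$. \emph{Polynomial time} means $T(\eps)\le\eps^{-C}$. Our own algorithms interpolate the table, adding $O(\eps^2)$ times the identity to the weights when convexity is needed. This changes $J$ by $O(\eps^2)$.

The \emph{feature dimension} $\cD(\eps)$ of a class is the least dimension of a linear space of functions that approximates every value function of the class to within $\eps$, uniformly on the reachable pairs $(t,x)$. The features may be arbitrary nonlinear functions of time and of all the moments.

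By \emph{ETH} we mean the randomized form of the hypothesis of \citet{IP}: for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $M$ variables in time $O(2^{c_0M})$.

\subsection{Dynamic programming on the reachable set}

\begin{lemma}\label{lem:grid}
There are a finite set $U_\eps\subset U$ and an integer $L_\eps$, both of size at most $\eps^{-C}$, with the following property. For every Lipschitz cost, some $\eps/4$-optimal policy takes values in $U_\eps$ and is constant on each of $L_\eps$ equal intervals.
\end{lemma}
\begin{proof}
Take $h\asymp\eps$ with $1/h$ an integer, and let $U_\eps$ be a grid of mesh $h$. Rounding a policy to $U_\eps$ changes $J$ by $O(h)$. On each interval of length $h$, rearrange the rounded policy so that it uses each value in one stretch. Round the durations to multiples of $h^2/|U_\eps|$. Freezing $(t,x)$ on the interval shows that this changes the increments of the state and of the cost by $O(h^2)$. By Gronwall's inequality the total change is $O(h)$.
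\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is a constant $\kappa$ such that Lipschitz costs, and hence quadratic costs, admit a deterministic algorithm with $T(\eps)\le\eps^{-\kappa}\cN_1(\eps^\kappa)^2$. Moreover, $\cD(\eps)\le C\eps^{-1}\cN_1(\eps/C)$.
\end{theorem}
\begin{proof}
Build the policies of Lemma~\ref{lem:grid} one interval at a time, with $\eta=c\eps/L_\eps$. At each stage, extend every stored policy by every value in $U_\eps$. Compute the accumulated costs and the mutual distances of the end profiles to accuracy $\eta$, using Euler's method and quadrature. Scan the candidates in order of increasing computed cost. Keep a candidate only if its computed distance from all those already kept exceeds $2\eta$.

The kept profiles are $\eta$-separated, so there are at most $\cN_1(\eta)$ of them. Each discarded candidate has a kept neighbor that is worse by only $O(\eta)$ under every continuation. The total loss is therefore $O(L_\eps\eta)\le\eps/2$, and the time bound follows.

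For the second claim, the value functions are uniformly Lipschitz in $(t,x)$. Use as features the indicators of a partition of the reachable pairs into sets of diameter $c\eps$.
\end{proof}

\section{Programming Value Functions via Moment Parameterization}

We now show that quadratic costs generate a very rich family of value functions. We describe the family, realize it with indefinite costs, and then use nonlinearity to realize it with convex costs.

\subsection{Networks on the moment space}

A \emph{network of size $S$} is a function on $\mathcal H$ of the form
\begin{equation}\label{eq:network}
\Psi(x)=\alpha\|x\|^2+\ell(x)-\sum_{j=0}^{I-1}|\ell_j(x)|,\qquad \ell_j(x)=\langle g_j,x\rangle+b_j .
\end{equation}
Here $1\le\alpha\le S$, $1\le I\le S$ and $|b_j|\le S$. Each $g_j$ is a combination of $\Phi_1,\dots,\Phi_S$ whose supremum norm and Lipschitz constant are at most $S$. The affine function $\ell$ obeys the same bounds as the $\ell_j$.

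\begin{lemma}\label{lem:network}
Let $\Theta(x)=\sum_\nu c_\nu\cos(w_\nu\cdot m+\theta_\nu)$, where the $w_\nu$ are supported on the first $A$ moments. Suppose that there are at most $A$ terms and that $|c_\nu|,|w_\nu|\le A$, where $A\ge2$. Then a network of size $A^C$ approximates $\Theta$ to within $1/20$ on $\cR_1$. It can be computed in time $A^C$.
\end{lemma}
\begin{proof}
By shifting the phases we may assume $c_\nu\ge0$. Put $s_\nu=w_\nu\cdot m$ and $\alpha=1+\frac12\sum_\nu c_\nu|w_\nu|^2$. For $P\ge A$, Lagrange's identity gives
\[
\Theta-\alpha\sum_{k\le P}m_k^2=\sum_\nu c_\nu\Big[\cos(s_\nu+\theta_\nu)-\frac{s_\nu^2}2\Big]-\sum_\nu\frac{c_\nu}2\sum_{k<l\le P}(w_{\nu k}m_l-w_{\nu l}m_k)^2-\sum_{k\le P}m_k^2 .
\]
By \eqref{eq:tail}, a choice $P=A^C$ makes $\alpha\sum_{k\le P}m_k^2$ differ from $\alpha\|x\|^2$ by at most $1/40$. Every term on the right is a concave function of a single linear form. Replace it by its piecewise linear interpolant on a grid of mesh $A^{-C}$. Such an interpolant is an affine function minus a nonnegative combination of functions $|s-s_i|$, which gives the form \eqref{eq:network}.
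\end{proof}

\subsection{Realization by quadratic costs}

We say that a cost \emph{realizes} a network $\Psi$ of size $S$ at time $t_0$ on a set $\mathcal X$ of profiles if it vanishes before $t_0$ and there are $v_0\in\R$ and $\gamma\ge S^{-C}$ such that
\begin{align}
V^*(t_0,x)&\ge v_0+\gamma\big(\Psi(x)-\tfrac1{20}\big)&&\text{for all $x$ reachable at time $t_0$},\label{eq:real1}\\
V^*(t_0,x)&\le v_0+\gamma\big(\Psi(x)+\tfrac1{20}\big)&&\text{for all such $x$ that lie in $\mathcal X$}.\label{eq:real2}
\end{align}

\begin{proposition}\label{prop:quad}
For large $S$, every network of size $S$ is realized on $\cR_1$, at any time $t_0\le1-1/S$, by a quadratic cost with $K=0$. The table of this cost can be computed in time polynomial in $S/\eps$.
\end{proposition}
\begin{proof}
Let $h=S^{-4}$ and consider the functional
\[
\ell(x(t_0))+\sum_{j=0}^{I-1}\frac1h\int_{t_0+jh}^{t_0+(j+1)h}\Big[\frac\alpha I\|x(t)\|^2+u_1(t)\,\ell_j(x(t))\Big]dt .
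\]
The profile moves by $O(Sh)$ during this window, whatever the policy. Replacing $x(t)$ by $x(t_0)$ therefore changes the functional by $O(S^3h)=O(1/S)$. After this replacement, its infimum over policies is exactly $\Psi(x(t_0))$.

Convolve the coefficients, including the point mass at $t_0$, with a nonnegative smooth kernel of integral one supported in $[0,S^{-C}]$. Trajectories are Lipschitz in time, and the coefficients of terms containing $u$ change little in $L^1(dt)$. For large $C$ the functional thus changes by $o(1)$, uniformly in $u$. Finally, drop the constant terms and multiply by $\gamma=S^{-C'}$, so that all coefficients are bounded by $1$ and $1$-Lipschitz.
\end{proof}

\subsection{Realization by convex costs}

The cross term $u_1\ell_j(x)$ can be made convex by adding a multiple of $u_1^2$. That addition destroys the binary choice $u_1=\pm1$, which produced the absolute value. We restore the choice by using the dynamics of one agent.

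Assume S3 and suppose that the ensemble is nonlinear. By continuity, some agent with an interior rational label $\beta_*$ has a non-affine response. In this subsection and in Appendix~\ref{app:switch}, $f_i$ means $f_i(\beta_*,\cdot)$. Write $\phi_t=e^{tf_0}$ for the flow of the drift, and let $O$ be the orbit of $x_0(\beta_*)$ under the flows of $f_0,\dots,f_p$. We use three standard facts about analytic control-affine systems \citep[see][]{AS}.
\begin{itemize}
\item[(F1)] An orbit is a connected immersed analytic manifold. Its tangent spaces are spanned by the fields and their brackets, and controlled trajectories are continuous curves in it \citep{Nag}.
\item[(F2)] From any point of an orbit, the set reachable within any positive time has nonempty interior in the orbit \citep{Kre}.
\item[(F3)] If a smooth control-affine system on a manifold has solutions on $[0,\tau]$ for all policies, then the set reachable within time $\tau$ from a point is compact in the manifold. Indeed, the policies form a weak-$*$ compact set, on which trajectories depend continuously.
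\end{itemize}

Let $i_1,i_2,\dots$ run cyclically through the channels $1,\dots,p$. For $z\in O$, define a sequence of kicks separated by free motion:
\[
Y_0=z,\qquad Y_l=\phi_h\big(e^{a_lf_{i_l}}Y_{l-1}\big).
\]
Given integers $l_*\le L$ and a coordinate function $\pi$ on $\R^n$, expand in $a=(a_1,\dots,a_L)$ at $a=0$. Let $E=E(z,h)$ be the linear part of $Y_L$, and let $Q=Q(z,h)$ be the quadratic part of $\pi(Y_{l_*})$. The next lemma provides kicks that leave no first-order trace at the end but have a visible second-order effect on the way.

\begin{lemma}\label{lem:switch}
There are $l_*$, $L$, $\pi$, an integer $N\ge1$ and an open dense set $G\subset O$ with the following property. Uniformly for $z$ in a compact subset of $G$, and for all small $h>0$:
\begin{itemize}
\item[(i)] $|Ea|\ge h^N\operatorname{dist}(a,\ker E)$ for all $a\in\R^L$;
\item[(ii)] some unit vector $v\in\ker E$ satisfies $|Q(v)|\ge2h^N$.
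\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:switch}.
\end{proof}

\begin{proposition}\label{prop:convex}
Let the ensemble be nonlinear and satisfy S3, and let $G_0\subset G$ be compact. For large $S$, every network of size $S$ is realized on $\{x:|x(\beta_*)-z|\le S^{-C}\}$, for any $z\in G_0$ and at any time $t_0\le1-1/S$, by a convex quadratic cost with $K=0$. The table of this cost can be computed in time polynomial in $S/\eps$ from an approximation of $z$ to accuracy $(\eps/S)^{C}$.
\end{proposition}
\begin{proof}
Set
\[
h=S^{-4},\qquad \gamma=h^NS^{-3},\qquad \Lambda=h^{-3N-2},\qquad \rho=h^{2N+2}.
\]
For $0\le j\le I$, put $t_j=t_0+jLh$ and $z_j=\phi_{jLh}(z)$. The points $z_j$ stay in a fixed compact subset of $G$. Write $E_j=E(z_j,h)$ and $Q_j=Q(z_j,h)$.

\emph{Step 1: pulse policies.} The block $[t_j,t_{j+1}]$ contains $L$ \emph{pulses}. The $l$th is the interval of length $\rho$ that starts at $t_j+(l-1)h$. For now, consider only policies that vanish between pulses and use only channel $i_l$ during the $l$th pulse. They need not be constant on a pulse. Let $a^j\in[-1,1]^L$ list the means of the policy over the pulses of block $j$.

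Put $y(t)=x(t,\beta_*)$ and $e_j=(y(t_j)-z_j)/\rho$. Subtract from $\pi(y(t_j+l_*h))$ its first-order Taylor polynomial in $(y(t_j),u)$ at $(z_j,0)$, and divide by $\rho^2$. Call the result $\Gamma_j$. It is an \emph{affine} expression in $y(t_j+l_*h)$, $y(t_j)$ and $u$, so either sign of it may appear in a convex cost. We claim that
\begin{equation}\label{eq:expand}
|e_{j+1}-E_ja^j|\le(1+Ch)|e_j|+C\rho,\qquad |\Gamma_j-Q_j(a^j)|\le C\big(|e_j|^2+|e_j|+\rho\big).
\end{equation}
Indeed, the solution has bounded derivatives up to order three in $(y(t_j),u)\in\R^n\times L^1$, and $\|u\|_{L^1}\le L\rho$ on the block. The first and second variations in $u$ are integrals against Lipschitz kernels, the second over ordered pairs of times. Freezing the kernels at the starting times of the pulses costs $O(\rho^2)$ and $O(\rho^3)$, respectively. Only one channel is active in each pulse, so the ordered double integral of $u$ over the $l$th pulse is $\frac12(\rho a_l^j)^2$. The frozen variations are therefore $\rho E_ja^j$ and $\rho^2Q_j(a^j)$. The dependence on $y(t_j)$ is bounded by Gronwall's inequality in the first estimate and by Taylor's formula in the second. This proves \eqref{eq:expand}.

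\emph{Step 2: a binary choice.} By Lemma~\ref{lem:switch}(ii), there is a sign $\sigma_j$ for which
\[
\mu_j=\min\big\{\sigma_jQ_j(a)+h^N|a|^2:\ a\in\ker E_j\cap[-1,1]^L\big\}\le-h^N .
\]
The objective is even and homogeneous. Its minimizers therefore lie on the boundary of the cube and come in opposite pairs. Choose an index $l_j$ such that some feasible $\hat a^j$ has objective at most $\mu_j+\rho$ and satisfies $\hat a^j_{l_j}\ge1-\rho$.

Suitable $\sigma_j$ and $l_j$ can be found in polynomial time. The dimension $L$ is constant, and $E_j,Q_j$ can be computed by finite differences. Search both signs and a fine grid on the boundary of the cube, keeping the points with $|E_ja|\le\rho^2$. By Lemma~\ref{lem:switch}(i), these points lie within $o(\rho)$ of the feasible set.

\emph{Step 3: the cost.} Let $P_j$ be pulse $l_j$ of block $j$, and let $\tilde u(t)$ be the active component of the policy. Define
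\begin{align*}
\mathcal J={}&\Lambda\sum_{j=0}^I|e_j|^2+\sum_{j=0}^{I-1}\Big[\sigma_j\Gamma_j+\frac{h^N}\rho\int_{t_j}^{t_{j+1}}|u|^2dt\Big]\\
&+\gamma\,\ell(x(t_0))+\frac\gamma\rho\sum_{j=0}^{I-1}\int_{P_j}\Big[\frac\alpha I\|x(t)\|^2+\tilde u(t)\,\ell_j(x(t))\Big]dt .
\end{align*}
Cross terms occur only on the pulses $P_j$. There the quadratic part of the integrand contains
\[
\rho^{-1}\Big[\frac{\gamma\alpha}I|x|^2+\gamma\,\tilde u\,g_j(\beta)\cdot x+h^N\tilde u^2\Big],
\]
which is positive semidefinite because $\gamma|g_j|^2\le h^N/S\le4\alpha h^N/I$. All other terms are convex. Put $v_0=\sum_j\mu_j$ and $x=x(t_0)$. As in Proposition~\ref{prop:quad}, the second line of $\mathcal J$ equals
\begin{equation}\label{eq:frozen}
\gamma\Big[\alpha\|x\|^2+\ell(x)+\sum_ja^j_{l_j}\ell_j(x)+O(1/S)\Big].
\end{equation}

\emph{Step 4: the value of $\mathcal J$.} By \eqref{eq:expand} and Lemma~\ref{lem:switch}(i), the vector $a^j$ lies within $Ch^{-N}(|e_j|+|e_{j+1}|+\rho)$ of $\ker E_j$. Rescaling the nearest point shows that the same holds for $\ker E_j\cap[-1,1]^L$. By \eqref{eq:expand} and Jensen's inequality, the $j$th bracket in the first line of $\mathcal J$ is at least
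\[
\mu_j-Ch^{-N}\big(|e_j|+|e_{j+1}|+\rho\big)-C|e_j|^2 .
\]
The penalty $\Lambda\sum_j|e_j|^2$ absorbs these errors up to $CS(h^{-2N}/\Lambda+h^{-N}\rho)=o(\gamma)$. Together with \eqref{eq:frozen}, this gives $\mathcal J\ge v_0+\gamma(\Psi(x)-o(1))$ for every reachable $x$ and every pulse policy.

Conversely, suppose that $|x(\beta_*)-z|\le\rho^2$. In block $j$, use constant pulses with heights $\pm\hat a^j$, the sign being opposite to that of $\ell_j(x)$. Since $E_j\hat a^j=0$, the first estimate in \eqref{eq:expand} gives $|e_j|\le CS\rho$ for all $j$. The first line of $\mathcal J$ is then at most $v_0+C(\Lambda S^3\rho^2+S^2\rho)=v_0+o(\gamma)$. Hence $\mathcal J\le v_0+\gamma(\Psi(x)+o(1))$.

\emph{Step 5: general policies.} Let $u^{\rm off}$ be the part of a policy on $[t_0,t_I]$ that Step 1 excluded, and add $\Lambda'\|u^{\rm off}\|_{L^2}^2$ to $\mathcal J$. The functional $\mathcal J$ is $S^C$-Lipschitz in $u\in L^2$. The new infimum over all policies thus differs from the old infimum over pulse policies by at most $S^{2C}/\Lambda'$. This is $o(\gamma)$ when $\Lambda'$ is a large power of $S$.

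Replace evaluation at $\beta_*$ by averaging against a nonnegative bump whose width is a large negative power of $S$. Then smooth in time and normalize as in Proposition~\ref{prop:quad}. These operations preserve convexity. Before normalization they change the functional by $o(\gamma)$, because trajectories are Lipschitz in $(t,\beta)$. Given the $\sigma_j$ and $l_j$, all coefficients are obtained from the network and from the linearized motion of the agent $\beta_*$. They can therefore be computed as stated.
\end{proof}

\section{Complexity Classification of Ensemble Systems}

We first convert the realization results into lower bounds. We then derive the dichotomy and evaluate the bounds on two examples.

\subsection{Lower bounds for a fixed ensemble}

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider either of the following cases.
\begin{itemize}
\item[(Q)] The costs are quadratic, and $\tau=1$.
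\item[(C)] The ensemble is nonlinear and satisfies S3, the costs are convex quadratic, and $\tau=1/2$.
\end{itemize}
There is a constant $\kappa$ such that $\cD(\delta^\kappa)\ge\delta^\kappa\cN_\tau(\delta)$ for all small $\delta$. Under ETH, there are constants $\kappa$ and $c>0$ such that every algorithm satisfies
\[
T(\delta^\kappa)\ge\delta^\kappa\,\cN_\tau(\delta)^c\qquad\text{for arbitrarily small }\delta .
\]
\end{theorem}
\begin{proof}
All networks below have size at most $S=\delta^{-C_0}$. By \eqref{eq:tail} and Lemma~\ref{lem:network}, the constant $C_0\ge2$ can be fixed in advance. Take $\eps=\delta^{\kappa_0}$ with $\kappa_0$ so large that $\eps\le\gamma/20$ in \eqref{eq:real1} and \eqref{eq:real2}.

\emph{Step 1: many profiles at one time.} We find a $c\delta$-separated set $\cS$ with
\[
\delta^{C_1}\cN_\tau(\delta)\le|\cS|\le\cN_\tau(\delta),
\]
reachable at a single time $t_0\in\delta^2\mathbb Z$, on which every network of size $S$ can be realized. Start from a largest $\delta$-separated subset of $\cR_\tau$.

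In case (Q), follow each trajectory back to the last grid time that is at most $1-\delta^2$. This moves each profile by $O(\delta^2)$. Keep the most frequent time and apply Proposition~\ref{prop:quad}.

In case (C), the states reachable by the agent $\beta_*$ within time $1/2$ form a compact subset of $O$, by (F3). By (F2), each has a neighborhood that one control of duration at most $1/4$ steers into a compact subset of $G$. Finitely many such neighborhoods suffice. A single control therefore does this for a constant fraction of our profiles, and it reduces their distances by at most a constant factor. Continue with $u=0$ to the next grid time, and keep the most frequent time. Next, divide the possible values of $x(\beta_*)$ into cells of diameter $S^{-C}$ and keep the most populated cell. Let $z$ be the value of $x(\beta_*)$ for one remaining profile, and apply Proposition~\ref{prop:convex}.

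\emph{Step 2: random phases.} Let $m(x)$ denote the first $P=\lceil\delta^{-2d}\rceil$ moments of $x$. By \eqref{eq:tail}, these vectors are $\delta^2$-separated on $\cS$. Choose $\omega=\delta^{-C}$ with
\[
\chi:=\exp(-\omega^2\delta^4/2)\le\frac1{10\,\cN_\tau(\delta)} .
\]
A \emph{random phase} is a function $\vartheta(x)=w\cdot m(x)+\theta$, where $w$ is Gaussian with mean zero and covariance $\omega^2I_P$, and $\theta$ is independent and uniform on $[0,2\pi]$. Each $\vartheta(x)$ is uniform modulo $2\pi$. For distinct $x,x'\in\cS$, the difference $\vartheta(x)-\vartheta(x')$ is a centered Gaussian of variance at least $\omega^2\delta^4$, independent of $\vartheta(x)$ modulo $2\pi$. By its Fourier series, its density modulo $2\pi$ is at most $(1+3\chi)/(2\pi)$.

\emph{Step 3: feature dimension.} Consider the random vector $g=(\cos\vartheta(x))_{x\in\cS}$. The matrix $\mathbb E[gg']$ has diagonal entries $1/2$ and other entries between $0$ and $\chi/2$. Its eigenvalues are therefore at least $1/4$.

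Take a feature space of dimension $\cD(\eps)$, restrict it to $\{t_0\}\times\cS$, and add the constants. Let $\Pi$ be the projection onto its orthogonal complement in $\R^\cS$. With probability at least $0.99$ we have $|w|\le10\omega\sqrt P$. In that event, Lemma~\ref{lem:network}, \eqref{eq:real1} and \eqref{eq:real2} place $g$ within $3/20$ of this space in the supremum norm. Hence
\[
\tfrac14\big(|\cS|-\cD(\eps)-1\big)\le\mathbb E|\Pi g|^2\le\big((3/20)^2+0.01\big)|\cS| .
\]
Since $\cD(\eps)\ge1$, we get $\cD(\eps)\ge|\cS|/4$. This proves the first claim.

\emph{Step 4: encoding a formula.} Consider a satisfiable 3-CNF formula with $M$ variables, where $8^M\le|\cS|$. Take independent random phases $\vartheta_1,\dots,\vartheta_M$ and fix a satisfying assignment. Call $x\in\cS$ \emph{good} if, modulo $2\pi$, each $\vartheta_i(x)$ lies within $0.4$ of $0$ when variable $i$ is true, and within $0.4$ of $\pi$ when it is false.

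Each profile is good with probability $p_0=(0.4/\pi)^M\ge8^{-M}$. Two distinct profiles are both good with probability at most $(1+3\chi)^Mp_0^2\le2p_0^2$. By the second moment inequality, a good profile exists with probability at least $1/3$. With probability at least $0.99$, all the Gaussian vectors have norm at most $10\omega\sqrt{PM}$. Round the random parameters to $O(\log(1/\delta))$ bits, so that the phases change by less than $0.1$ on $\cR_1$.

Write a literal as $(i,s)$, with $s=1$ for variable $i$ and $s=-1$ for its negation. Let $2^q$ be the least power of two that is at least $20$ times the number of clauses. Put
\[
\Theta(x)=\sum_{\text{clauses}}\ \prod_{(i,s)\text{ in the clause}}\big(1-s\cos\vartheta_i(x)\big)^q .
\]
At a good profile, every clause has one base at most $1-\cos\frac12<\frac18$, and the other two are at most $2$. Thus $\Theta\le1/20$ there. Conversely, if $\Theta(x)\le1/2$ at any profile $x$, then every clause has a literal with $s\cos\vartheta_i(x)\ge c/q$. The signs of the numerically computed $\cos\vartheta_i(x)$ then satisfy the formula.

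The expansion of $\Theta$ into cosines has length and coefficients polynomial in $M$. Approximate it by a network using Lemma~\ref{lem:network}, and realize the network at time $t_0$ on $\cS$. If a good profile exists, \eqref{eq:real2} gives $\inf J\le v_0+3\gamma/20$. By \eqref{eq:real1}, every $\eps$-optimal policy then satisfies $\Theta(x(t_0))\le6/20$. Running the algorithm and simulating its output therefore yields a satisfying assignment with probability at least $1/5$.

\emph{Step 5: running time.} If $\delta^{C_1}\cN_\tau(\delta)$ is bounded along dyadic $\delta$, the claim is trivial. Otherwise, let $\delta_M$ be the largest dyadic $\delta\le 1$ with $\delta^{C_1}\cN_\tau(\delta)\ge8^M$. Then $\delta_M\to0$.

The reduction does not need to know $\cS$. For a given $\delta$, it tries every grid time $t_0$ and, in case (C), every point of a fine grid as an approximation of $z$. There are $\delta^{-C}$ such trials, and each is repeated ten times. Run all trials in parallel, giving the scale $\delta=2^{-k}$ a share $2^{-k}$ of the time. Accept only a verified satisfying assignment.

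For large $M$, this procedure accepts a satisfiable formula within time $(T(\delta_M^{\kappa_0})/\delta_M)^C$, with probability at least $2/3$. By ETH, this time exceeds $2^{c_0M}$ for infinitely many $M$. For such $M$, the scale $\delta=2\delta_M$ satisfies $8^M>\delta^{C_1}\cN_\tau(\delta)$. Hence $T((\delta/2)^{\kappa_0})\ge\delta^C\cN_\tau(\delta)^c$, which proves the second claim.
\end{proof}

\subsection{The dichotomy}

For analytic ensembles, polynomial growth of the packing number is decided by the Lie rank.

\begin{lemma}\label{lem:rank}
Assume S3. If the Lie rank is $k<\infty$, then $\cN_1(\delta)=O(\delta^{-k})$. If it is infinite, then $\log\cN_{1/2}(\delta)/\log(1/\delta)\to\infty$ as $\delta\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Assume ETH, and let the ensemble satisfy S1--S3.
\begin{itemize}
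\item[(a)] There is a polynomial-time algorithm for convex quadratic costs if and only if the ensemble is linear or has finite Lie rank.
\item[(b)] There is a polynomial-time algorithm for quadratic costs if and only if the ensemble has finite Lie rank. The same holds for Lipschitz costs.
\end{itemize}
\end{theorem}
\begin{proof}
If the Lie rank is finite, Theorem~\ref{thm:upper} and Lemma~\ref{lem:rank} give polynomial time for all three classes. If the ensemble is linear and the cost is convex quadratic, then $J$ is a convex quadratic function of $u$. By Lemma~\ref{lem:grid}, it suffices to minimize it over a cube of dimension $pL_\eps$. Projected gradient descent does this in polynomial time.

If the Lie rank is infinite, Lemma~\ref{lem:rank} makes the lower bound of Theorem~\ref{thm:lower} superpolynomial. Case (Q) completes the proof of (b), and case (C) completes the proof of (a).
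\end{proof}

The convex costs in the theorem include those for which control is nearly free. Excluding them changes the answer.

\begin{proposition}[Fixed control weight]\label{prop:energy}
Assume S3 and fix $\lambda>0$. There is a polynomial-time algorithm for the quadratic costs whose control block satisfies $W_{uu}\succeq\lambda I_p$ everywhere. The degree of the polynomial depends on $\lambda$.
\end{proposition}
\begin{proof}
Consider a variation $v$ of the policy, and put $\nu=\sup_t|\int_0^tv|$. The first variation $\xi$ of the state solves $\dot\xi=A(t)\xi+B(t)v$, with $A$ bounded and $B$ Lipschitz in $t$. Integration by parts gives $\|\xi\|_\infty\le C\nu$. The second variation of the state is then bounded by $C\nu\|v\|_{L^2}$. Consequently,
\[
D^2J(u)[v,v]\ge2\lambda\|v\|_{L^2}^2-C\nu\|v\|_{L^2}.
\]
If $v$ has mean zero on each of $k$ equal subintervals, then $\nu\le k^{-1/2}\|v\|_{L^2}$. For $k=\lceil(C/\lambda)^2\rceil$, the cost is therefore convex on every set of policies with prescribed means on these subintervals.

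Let $\eta=c\eps$. Given $u$, choose a policy $u'$ that is constant on the subintervals and makes the means of $(1-\eta)u+\eta u'$ lie in $\eta\mathbb Z^p$. This replacement changes $J$ by $O(\eta)$. It thus suffices to solve $O(\eps^{-pk})$ convex programs over step functions with $kL_\eps$ steps. Each takes polynomial time by projected gradient descent.
\end{proof}

\subsection{Examples}

\citet{ZL} test their method on two ensembles. The first is the linear ensemble
\begin{equation}\label{eq:linear}
\dot x=\beta x+u,\qquad x_0=1,\qquad\beta\in[-1,1].
\end{equation}
The second is the Bloch ensemble
\begin{equation}\label{eq:bloch}
\dot x_1=-\beta ux_3,\qquad\dot x_2=\beta vx_3,\qquad\dot x_3=\beta ux_1-\beta vx_2,\qquad x_0=(0,0,1)',\quad\beta\in[0.6,1.4].
\end{equation}
We take $|u|,|v|\le1$. After rescaling the parameter interval, both satisfy S1--S3.

\begin{theorem}[Sharp rates]\label{thm:examples}
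Let $H(\eps)=\log^2(1/\eps)/\log\log(1/\eps)$. Consider \eqref{eq:linear} with quadratic costs, or \eqref{eq:bloch} with convex quadratic costs. Then $\log\cD(\eps)\asymp H(\eps)$, and there is an algorithm with $\log T(\eps)=O(H(\eps))$. Under ETH, no algorithm has $\log T(\eps)=o(H(\eps))$.
\end{theorem}
\begin{proof}
The Bloch ensemble is nonlinear, since $x_3=\cos(\beta ut)$ for constant $u$ and $v=0$. Also, $H(\eps^\kappa)\asymp H(\eps)$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to prove
\[
cH(\delta)\le\log\cN_{1/2}(\delta)\le\log\cN_1(\delta)\le CH(\delta).
\]

In both ensembles, the coefficient of $\beta^k$ in a profile is at most $C^{k+1}/k!$. A profile is therefore determined to accuracy $\delta/3$ by $O(\log(1/\delta)/\log\log(1/\delta))$ coefficients with $O(\log(1/\delta))$ bits each. This gives the upper bound.

For the lower bound, let $R$ be a large integer and $h=1/(2R)$. Consider the step function with values $a_j\in[0,\rho]$ on $[jh,(j+1)h)$, for $0\le j<R$. Used as the policy in \eqref{eq:linear}, it gives
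\[
x(\tfrac12,\beta)=e^{\beta/2}\Big(1+\frac{1-e^{-\beta h}}\beta\sum_ja_je^{-j\beta h}\Big).
\]
In \eqref{eq:bloch}, use it as $v$ and take $u\equiv1$. Then $x_2=O(\rho)$ and $x_3=\cos\beta t+O(\rho^2)$, so
\[
x_2(\tfrac12,\beta)=2\sin\frac{\beta h}2\sum_ja_j\cos\frac{(2j+1)\beta h}2+O(\rho^3).
\]
In each case, the part that is linear in $a$ is a factor of modulus at least $c/R$ times a polynomial of degree less than $4R$. The variable is $e^{-\beta h}$ or $e^{i\beta h/2}$, and the coefficients include all the $a_j$. At $4R$ equally spaced parameters, the variable takes bounded values that are $c/R^2$ apart. By Lagrange interpolation, the linear parts for $a$ and $a'$ differ by at least $R^{-C_2R}\|a-a'\|_\infty$ in the supremum norm.

Take $\rho=R^{-(C_2+1)R}$, and let $a$ range over a grid of mesh $\rho R^{-R}$. We obtain $R^{R^2}$ profiles that are $\rho^2/2$ apart in the supremum norm. They are uniformly Lipschitz, so they are $c\rho^3$ apart in $\mathcal H$. Hence $\log\cN_{1/2}(R^{-CR})\ge R^2\log R$, which is the lower bound.
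\end{proof}

The particular finite-horizon costs used by \citet{ZL} have fixed control weights. With bounded controls, they are covered by Proposition~\ref{prop:energy}. Theorem~\ref{thm:examples} shows that, under ETH, this efficiency cannot extend to all convex quadratic costs on the Bloch ensemble, whatever policy search is used within the moment hierarchy.

\section{Conclusion}

For a fixed ensemble with quadratic costs, the packing number of the reachable moment sequences governs the size of linear value function architectures and, under ETH, the time needed to optimize a policy. For analytic control-affine ensembles and convex quadratic costs, this leaves exactly two tractable cases: linearity and finite Lie rank. The lower bounds hold when the model is known, so they also constrain methods that learn it from simulations. We have not classified narrower cost families, such as terminal costs alone or running costs without cross terms.

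\appendix

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

\paragraph{Some quadratic part is nonzero.}
Suppose that the quadratic part of every $Y_l$ vanishes for all $(z,h)\in O\times\R$. For $i,j\ge1$, put
\[
\psi_{ij}(z,s,t)=\partial_a\partial_b\big[\phi_t\,e^{bf_j}\phi_s\,e^{af_i}z\big]_{a=b=0}.
\]
Consider the mixed coefficients of the $Y_l$, and recall that $\phi_t(O)=O$. We find that $\psi_{ij}(z,k_1h,k_2h)=0$ on $O\times\R$ for all $k_1$ in an infinite arithmetic progression and all integers $k_2\ge1$. The Taylor coefficients of this function in $h$ are polynomials in $(k_1,k_2)$, so they vanish identically. Regarding vector fields as derivations, we obtain
\[
f_if_0^{\,k}f_jf_0^{\,k'}\pi=0\quad\text{on }O
\]
for all $k,k'\ge0$ and every coordinate function $\pi$. All the fields are tangent to $O$. Hence every word in $f_0,\dots,f_p$ with at least two letters other than $f_0$ annihilates every $\pi$ on $O$.

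Now consider a step function with given durations and values. The endpoint of the agent is analytic in both. Its Taylor coefficients in the durations are sums of words applied to coordinate functions at $x_0(\beta_*)$. Each word is multiplied by a monomial in the values whose degree is the number of letters other than $f_0$. The endpoint is therefore affine in the values. By density, the response of the agent is affine in $u$, contrary to the choice of $\beta_*$. So we can fix $l_*$ and $\pi$ with $Q\not\equiv0$.

\paragraph{Later kicks cancel the linear part.}
By (F1), the analytic functions on $O\times\R$ form an integral domain. Let $\mathbb K$ be its field of fractions. Put $b_i(z,t)=D\phi_t(z)^{-1}f_i(\phi_tz)$. The $l$th column of $E$ is $D\phi_{Lh}(z)\,c_l$, where $c_l=b_{i_l}(z,(l-1)h)\in\mathbb K^n$.

Suppose that an analytic covector $\xi(z,h)$ annihilates $c_l$ for all $l>l_*$. For each $i$, the Taylor coefficients in $h$ of $\xi(z,h)\,b_i(z,kh)$ are polynomials in $k$ with infinitely many zeros. They vanish, so $\xi$ annihilates every $c_l$. It follows that, for some $L$, the vectors $c_1,\dots,c_{l_*}$ lie in the $\mathbb K$-span of $c_{l_*+1},\dots,c_L$.

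Thus the first $l_*$ entries of a vector in the kernel of $E$ over $\mathbb K$ can be prescribed freely. The nonzero form $Q$ depends only on these entries. After clearing denominators, we obtain an analytic vector $v(z,h)$ with $Ev\equiv0$ and $Q(v)\not\equiv0$.

\paragraph{Quantitative bounds.}
Let $\Delta\not\equiv0$ be a minor of $E$ of the largest possible order. The analytic function $\Delta\cdot Q(v)$ has the form $h^{N-1}(g(z)+O(h))$, where $g\not\equiv0$ is analytic on $O$. The set $G=\{g\ne0\}$ is open and dense.

On a compact subset of $G$, the quantities $E$, $Q$ and $v$ are bounded for small $h$. Hence both $|\Delta|$ and $|Q(v)|/|v|^2$ are at least $ch^{N-1}$. All larger minors of $E$ vanish, so its least nonzero singular value is at least $c|\Delta|$. For small $h$, these bounds give (i) and (ii). \qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

For a finite set $B\subset\Omega$, the agents in $B$ form an analytic system on $(\R^n)^B$. Let $O_B$ be its orbit through $x_0|_B$. By (F1), the Lie rank equals $\sup_B\dim O_B$.

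\paragraph{Infinite rank.}
By (F2), the restriction of $\cR_{1/2}$ to $B$ has nonempty interior in $O_B$. So $\cR_{1/2}$ contains $c_B\eta^{-\dim O_B}$ profiles that are $\eta$-separated in the supremum norm. A difference $g$ of reachable profiles is uniformly bounded and Lipschitz, so $\|g\|\ge c\|g\|_\infty^{1+d/2}$. Therefore
\[
\liminf_{\delta\to0}\frac{\log\cN_{1/2}(\delta)}{\log(1/\delta)}\ge\frac{\dim O_B}{1+d/2},
\]
and the right side is unbounded over $B$.

\paragraph{Finite rank.}
Choose $B_0$ with $\dim O_{B_0}=k$. For finite $B\supset B_0$, the restriction $O_B\to O_{B_0}$ maps brackets to brackets, and both orbits have dimension $k$. It is therefore a local diffeomorphism.

Let $\mathcal O$ be the set of continuous profiles $x$ with $x|_B\in O_B$ for all such $B$. Given $x\in\mathcal O$, choose fields or brackets $X_1,\dots,X_k$ that are independent at $x|_{B_0}$. Applying their flows to each agent, put
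\[
\psi_x(s)=e^{s_1X_1}\cdots e^{s_kX_k}x .
\]
On a small ball in $\R^k$, the map $\psi_x$ takes values in $\mathcal O$ and is Lipschitz into $\mathcal H$. Its restriction to $B_0$ parameterizes an open subset of $O_{B_0}$.

Two continuous lifts through a local diffeomorphism, defined on a connected set, coincide if they agree at one point. Apply this for every $B$. First, any two of the maps $\psi_x$ whose images meet parameterize the same set near each common point. Second, a trajectory through $x$ stays in the image of $\psi_x$ for a short time in both directions.

The maps $\psi_x$ thus make the component of $x_0$ in $\mathcal O$ a $k$-dimensional manifold, on which \eqref{eq:system} is a smooth control-affine system. By (F3), the set $\cR_1$ is compact in this manifold. It is covered by finitely many Lipschitz images of $k$-dimensional balls, so $\cN_1(\delta)=O(\delta^{-k})$. \qed

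\end{document}
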